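# When to Update a Model That Drifts at Random: The Minimax Regret of Timing Bandits with Hidden Degradation Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The timing bandit treats the choice of when to retrain a machine learning (ML) model as a search for the best update period. It assumes that all models age along one common curve. We instead let each deployed model draw its own hidden non-decreasing degradation curve, independently, from an arbitrary unknown law, and we compete with the best monitoring policy that knows the law. Consider $T$ slots, a maximum model age $K$, and a constant update cost $C\ge1$, where $T/K$ and $K/C$ exceed an absolute constant. For per-slot costs in $[0,1]$, the minimax regret is $\Theta(\sqrt{KT}+T/\sqrt C)$. A self-tuning CUSUM detector with a constant number of registers attains it. For 0/1 costs, provided $K$ also exceeds a constant multiple of $\log^3(T/K)$, the minimax regret is

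$$\Theta\Big(\sqrt{KT}+\frac{T}{\sqrt{C+\log^3(T/K)}}\Big).$$

Neither statement hides logarithmic factors. Thus, for 0/1 costs, a per-slot regret $\alpha$ between the orders $K^{-1/2}$ and $C^{-1/2}$ requires a horizon of $K\exp(\Theta(\alpha^{-2/3}))$ slots in the worst case.

## I. Introduction

A deployed ML model loses accuracy as its data drift, and retraining it is expensive. Lin, Wang, Su and Chen [1] cast this trade-off as a timing bandit. Keeping a model for $k$ slots reveals its costs at ages $1,\dots,k$, and this consecutive feedback gives regret $\tilde O(\sqrt{KT})$ against the best update period.

Their analysis assumes that costs are independent and identically distributed given the age, and they note that this may fail in practice. The assumption determines what the solution looks like. Under it, the errors of the current model say nothing about that model's future, so a periodic policy is optimal. Real drift arrives at random times and in random amounts: one model lasts a year, and its successor fails in a week. Operators therefore monitor errors and retrain when a detector fires, although standard detectors take no account of the update cost [4].

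We study the timing bandit when each model has its own hidden degradation curve. We keep the requirement that expected cost does not decrease with age. We assume that curves are i.i.d. across updates and that the update cost is constant. The law of the curves is otherwise arbitrary. The question is how closely an operator can approach the best policy for that law, and how soon. Our **contributions** are as follows.

▷ In Sec. III, we formulate the problem and show that any policy that fixes a model's lifetime at deployment can be worse than optimal by a factor of order $K/C$. We then state the minimax regret up to absolute constants, for $T/K$ and $K/C$ large and, with 0/1 costs, $K\gtrsim\log^3(T/K)$.

▷ In Sec. IV, we give a CUSUM rule that tunes a single number from its own costs. Its regret is $O(\sqrt{KT}+T/\sqrt C)$, even against an operator who sees each curve at deployment. For 0/1 costs, a second algorithm achieves $O(T/\log^{3/2}(T/K))$ once $\log^3(T/K)\gtrsim C$.

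▷ In Sec. V, we prove matching lower bounds. In the stated range, no policy beats the CUSUM rule by more than a constant factor in worst-case regret. The exception is 0/1 costs with horizons beyond $K\exp(\Omega(C^{1/3}))$.

**TABLE I:** Comparison of settings. The last two rows hold under the conditions of Theorem 2.

| Setting | Degradation | Benchmark | Regret |
|---|---|---|---|
| Timing bandit [1] | One unknown curve | Best period | $\tilde O(\sqrt{KT})$ for fixed $C$ |
| Rotting arms [12] | Uniform initial means, rate at most $\varrho$, free replacement | Best possible mean | $\tilde\Theta(\sqrt T+\varrho^{1/3}T)$ |
| **This work**, costs in $[0,1]$ | Random hidden curves | Best policy knowing their law | $\Theta(\sqrt{KT}+T/\sqrt C)$ |
| **This work**, 0/1 costs | Random hidden curves | Best policy knowing their law | $\Theta\big(\sqrt{KT}+T/\sqrt{C+\log^3(T/K)}\big)$ |

## II. Related Work

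Cost-aware retraining has been approached through return on investment [2], thresholds fitted to past data [3], and performance forecasts [4]. Error-based drift detectors such as [6] follow the sequential monitoring tradition of Page's CUSUM [5]. We use Page's statistic with a boundary that grows linearly. We analyze its total cost on every non-decreasing curve, rather than its delay after a single change.

The closest work is [1]. Bandit control of renewal processes [8], adversarial age costs [9], and data-driven block replacement [10] also compete with a fixed arm or period. Moradi et al. [11] study components with individual unknown degradation parameters. Kim, Vojnović and Yun [12] study infinitely many rotting arms, with a known law of initial means and a bound on the rotting rate. We assume neither a parametric family nor a bound on the rate. Our problem is a special latent Markov decision process. Exponential lower bounds are known for general ones [13], but they do not determine the rate for a stopping problem with monotone curves.

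Several tools are borrowed. Subtracting a trial average cost from each slot is classical in replacement theory [7]. Our tuning stage is a noisy binary search, in the spirit of [18]. The complexity measure in Sec. IV-C is Shtarkov's sum [14], whose logarithm for monotone curves of length $k$ is known to be $\tilde O(k^{1/3})$ [15]. We need this bound without logarithms and derive it by Spitzer's combinatorial method [16]. Approximating a mixture by sampling its components is the idea of Maurey's empirical method and Wyner's soft covering [17].

## III. Model and Problem Formulation

### A. System Model

There are $T$ slots, and no model may serve more than $K$ of them. Throughout, $1\le C\le K\le T$ and $n=T/K$. Logarithms are natural, and constants in $O,\Omega,\Theta$ are absolute unless stated otherwise.

**Model degradation cost.** A *profile* is a sequence of $K$ distributions on $[0,1]$ whose means satisfy $G(1)\le\dots\le G(K)$. We call $G$ its *curve*. An *environment* $P$ is a probability law on profiles.

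Each deployed model draws a profile from $P$, independently of the past. Given the profile, its costs $Y_1,\dots,Y_K$ at ages $1,\dots,K$ are independent and have the listed distributions. The environment is *binary* if all these distributions are Bernoulli, as for classification errors. When $P$ is a point mass, we recover the degradation model of [1] with costs scaled to $[0,1]$.

**Model updating cost.** After each slot $t<T$, the operator either keeps the model or pays $C$ for a new one. The first model is free. The operator sees only the costs that it incurs.

### B. Problem Formulation

A policy knows $T,K,C$ and may randomize. Let $ALG(T)$ be its expected total cost, and let $OPT(T)$ be the infimum of this cost over policies that also know $P$. The regret is

$$R(T)=ALG(T)-OPT(T).$$

Let $R^*$ be the infimum over policies of the supremum of $R(T)$ over all environments. Let $R^*_{\rm bin}$ be the same quantity over binary environments.

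### C. Optimal Solution and Performance Metrics

The service period of one model is a *cycle*. A *rule* is a possibly randomized stopping time $\tau\in\{1,\dots,K\}$ of that model's costs. The cycle cost is $L=C+\sum_{a\le\tau}Y_a$, and the rule's *average cost* is $\mathbb EL/\mathbb E\tau$. Let $\lambda^*$ be the infimum of the average cost over rules. Define

$$\Psi(\lambda)=\mathbb E\sum_{a=1}^K(\lambda-G(a))_+ .$$

This function is convex, with $\Psi(0)=0$ and $\Psi(2)\ge C$. So there is $\lambda_0\in(0,2]$ with $\Psi(\lambda_0)=C$.

**Lemma 1.** *We have $\lambda_0\le\lambda^*\le2$ and $\lambda^*T-C\le OPT(T)\le\lambda^*T+2K$. Repeating a rule of average cost $x$ for $t$ slots costs at most $x(t+K)$ in expectation. A policy that sees each profile at deployment has expected cost at least $\lambda_0T-C$.*

The proof is in Appendix A.

Periodic policies are no longer an adequate benchmark. Suppose $G\equiv0$ or $G\equiv1$, each with probability $1/2$. A policy that chooses each lifetime at deployment, as the algorithm of [1] does, pays at least $T/2$. Updating at the first error has average cost $(2C+1)/(K+1)$.

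Our main result is the following.

**Theorem 2.** *There is an absolute constant $c_0$ such that the following hold whenever $T\ge c_0K$.*

*(i) If $K\ge c_0C$, then $R^*=\Theta\big(\sqrt{KT}+T/\sqrt C\big)$.*

*(ii) If $K\ge c_0(C+\log^3n)$, then $R^*_{\rm bin}=\Theta\big(\sqrt{KT}+T/\sqrt{C+\log^3n}\big)$.*

*Both upper bounds hold for all $1\le C\le K\le T$.*

**Corollary 3.** *There are positive absolute constants $c_1,\dots,c_4$ such that, for $c_1/\sqrt K\le\alpha\le c_2/\sqrt C$,*

- *$R^*_{\rm bin}>\alpha T$ whenever $c_0K\le T\le K\exp(c_3\alpha^{-2/3})$;*
- *$R^*_{\rm bin}\le\alpha T$ whenever $T\ge K\exp(c_4\alpha^{-2/3})$.*

In contrast, for $\alpha$ above a sufficiently large multiple of $C^{-1/2}$, a horizon of $O(K/\alpha^2)$ suffices. Appendix G derives both statements from the results of the next two sections.

## IV. Algorithm and Regret Analysis

### A. A Detector for Every Monotone Curve

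For $z\ge0$ and $\varepsilon\in(0,1]$, define the rule $D(z,\varepsilon)$ by

$$W_0=0,\qquad W_a=(W_{a-1}+Y_a-z)_+,\qquad \tau=\min\big(\{a\ge 1:W_a\ge1/\varepsilon+\varepsilon a\}\cup\{K\}\big).$$

**Lemma 4.** *On every sample path, $\sum_{a\le\tau}(Y_a-z-\varepsilon)\le2/\varepsilon$. For every fixed profile,*

$$\mathbb E\sum_{a\le\tau}(Y_a-z-\varepsilon)\le\frac2\varepsilon-\sum_{a=1}^K(z-\varepsilon-G(a))_+. \tag{1}$$

The proof is in Appendix B. The last sum is the gain, relative to the level $z-\varepsilon$, of an operator who knows the curve and keeps the model exactly while it is below that level. The detector matches this gain up to $2\varepsilon$ per slot and $2/\varepsilon$ per cycle, whatever the shape of the curve.

Now let $C\ge4$ and $\varepsilon=2/\sqrt C$. By convexity, $\Psi(\lambda_0+\varepsilon)\ge(1+\varepsilon/\lambda_0)C\ge C+2/\varepsilon$. Averaging (1) over $P$ gives

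$$z\ge z^\circ:=\lambda_0+2\varepsilon\quad\Longrightarrow\quad D(z,\varepsilon)\text{ has average cost at most }z+\varepsilon. \tag{2}$$

So only one number has to be learned.

### B. The Self-Tuning Detector

A *trial* with parameters $(z,\Delta,r)$ applies $D(z,\varepsilon)$ to successive models. Put

$$x=z+\varepsilon+\Delta,\qquad h=32Kr/\Delta.$$

Let $U$ and $t$ be the total cycle cost and total length of the trial so far. The trial *fails* at the first end of a cycle at which $U\ge xt+h$.

**Algorithm 1: Self-Tuning CUSUM.** If $C<4$, update every $K$ slots. Otherwise do the following until slot $T$.

1. Set $\varepsilon=2/\sqrt C$, $\ell=0$ and $\Delta_j=\frac25(\frac45)^j$. Let $J\ge0$ be the least index with $\Delta_J\le\sqrt{K/T}$.
2. For $j=0,\dots,J-1$, run the trial $(\ell+\Delta_j,\Delta_j,J-j)$. If it fails, set $\ell\leftarrow\ell+\Delta_j$. If a cycle ends without failure and with $t\ge2h/\Delta_j$, the trial *passes* and ends.
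3. For $i=0,1,2,\dots$, run the trial $(\ell+2^i\Delta_J,\,2^i\Delta_J,\,1)$ until it fails.

Step 2 locates the right level. Step 3 raises the level if the search ended too low. The algorithm needs $O(1)$ registers and $O(1)$ arithmetic operations per slot.

**Theorem 5.** *In every environment, Algorithm 1 has expected cost at most $\lambda_0T+O(\sqrt{KT}+T/\sqrt C)$.*

The proof is in Appendix C. By Lemma 1, the same regret bound holds against a policy that sees the profiles.

### C. Learning the Drift Law from Binary Costs

To improve on $T/\sqrt C$, a policy must predict a model's future from its past. We learn such predictions only for the first $H$ ages. After that, the detector's overhead is spread over enough slots to be harmless.

Suppose the environment is binary and its curves lie in a known set $\mathcal G$, which may be the set of all curves. Fix an integer $H\ge\max\{C,16\}$ and put

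$$k=\min\{H,K\},\qquad\varepsilon=H^{-1/2},\qquad\eta=\varepsilon/(32H).$$

Let $p_G$ be the law of $(Y_1,\dots,Y_k)$ under the curve $G$. Its Shtarkov sum over $\mathcal G$ is

$$S=\sum_{y\in\{0,1\}^k}\sup_{G\in\mathcal G}p_G(y).$$

**Lemma 6.** *(i) $S\le\exp(5k^{1/3})$.*

*(ii) There is a set $\mathcal N$ of distributions on $\{0,1\}^k$ with $\log|\mathcal N|\le\lceil4S/\eta^2\rceil k\log(1+4k/\eta)$ such that every mixture of the $p_G$, $G\in\mathcal G$, is within $\ell_1$ distance $\eta$ of a member of $\mathcal N$.*

The proof is in Appendix D.

A *head* $\pi$ is a deterministic procedure that reads the first $k$ costs in order. It either stops at an age $\tau_\pi\le k$ or decides at age $\tau_\pi=k$ to continue. Let $\chi_\pi$ indicate the latter.

At *level* $z\le5/2$, a head defines a rule: follow $\pi$, and on continuing, run a fresh copy of $D(z,\varepsilon)$ on ages $k+1,\dots,K$. If $k=K$, continuing adds no slots. With $x=z+2\varepsilon$, write $Z_\pi=L-x\tau$ for this rule.

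A *probe* is a cycle that uses the head that always continues. By consecutive feedback, one probe reveals $Z_\pi$ for every head $\pi$. Define

$$f_\pi(y)=C+\sum_{a\le\tau_\pi(y)}(y_a-x)+\frac2\varepsilon\chi_\pi(y),\qquad \Phi_\pi(p,p',\mu)=\sum_y\big(p(y)f_\pi(y)-\mu p'(y)\chi_\pi(y)\big).$$

Let $\Pi_z$ consist of the head that always continues, together with one minimizer of $\Phi_\pi(p,p',\mu)$ for each $p,p'\in\mathcal N$ and each $\mu\in\eta\mathbb Z\cap[0,4H]$. Let $Q=\max_z|\Pi_z|$ over the levels used below.

**Algorithm 2: Learned Head, CUSUM Tail.**

1. For $z=\varepsilon,2\varepsilon,\dots$ up to $5/2$, run $I=\lceil864KH^3\log(H^3Q)\rceil$ probes at level $z$.
2. As soon as a level has a head $\pi\in\Pi_z$ whose empirical mean of $Z_\pi$ is at most $-\varepsilon/4$, use that rule until slot $T$.
3. If no level has such a head, update every $K$ slots.

**Theorem 7.** *In every binary environment with curves in $\mathcal G$, Algorithm 2 has regret $O(T/\sqrt H+KSH^9)$.*

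The proof is in Appendix E. We do not claim that Algorithm 2 is computationally efficient.

**Remark.** Restricting the curves can restore a polynomial rate. If each curve has at most $s$ jumps, summing over the jump positions gives $S\le(k+1)^{2s+1}$. Take $H=\lfloor n^{2/(4s+21)}\rfloor$, and use Algorithm 1 if $H<\max\{C,16\}$. The regret is then $O_s(Tn^{-1/(4s+21)})$ for binary costs, for any joint law of jump times and sizes.

## V. Fundamental Limits

**Theorem 8.** *Let $N=\lceil1080n\rceil$ and $B=\lceil8\log(2N)\rceil$.*

*(i) If $K/C$ and $n$ exceed an absolute constant, then $R^*\ge R^*_{\rm bin}=\Omega(\sqrt{KT})$.*

*(ii) If $m=\lceil16C\rceil$ and $K\ge9m$, then $R^*\ge10^{-5}T/\sqrt m-3K$.*

*(iii) If $m=\lceil16C\rceil+128B^3$ and $K\ge9m$, then $R^*_{\rm bin}\ge10^{-5}T/\sqrt m-3K$.*

The proof is in Appendix F. We have not optimized the constants.

In (ii) and (iii), a model's first $m$ costs identify one of $2N$ signatures. The signature determines whether the model has a small chance of remaining useful until age $K$. Knowing this is worth order $\sqrt m$ per signed model. But the learner sees only $O(n)$ long-lived models, too few to learn the meaning of most signatures.

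Real-valued costs can reveal a signature at once. With 0/1 costs it must be carried by a monotone staircase. A staircase of $B$ steps has gaps of order $1/B$, so each step needs order $B^2$ slots to be read. This is the source of $\log^3n$, and Lemma 6 shows that no other monotone encoding does substantially better.

## VI. Conclusion

We determined the minimax regret of update timing when each model follows its own hidden monotone curve, in the parameter ranges of Theorem 2. A cost-calibrated CUSUM rule is minimax optimal there for general bounded costs. For 0/1 costs it remains so up to horizons $K\exp(O(C^{1/3}))$, after which learning the drift law yields a slow improvement.

The lower bounds are worst-case statements whose environments depend on $T$. They do not conflict with the smaller long-run regret of [1] for a single curve. We have not determined the binary rate when $K\ll\log^3n$. General age-dependent update costs and dependence between successive curves also remain open.

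## Appendix

### A. Proof of Lemma 1

Let $\tau$ be a rule, possibly depending on the profile. Given the profile, the event $\{\tau\ge a\}$ is independent of $Y_a$. Hence

$$\mathbb E[L-\lambda_0\tau]=C+\mathbb E\sum_{a\le\tau}(G(a)-\lambda_0)\ge C-\Psi(\lambda_0)=0.$$

This gives $\lambda_0\le\lambda^*$. The rule $\tau=K$ gives $\lambda^*\le2$.

For any policy, cut the last cycle at slot $T$. Then $\sum_i\tau_i=T$, and $\sum_iL_i$ is the total cost plus $C$. Whether cycle $i$ starts is determined by the past, and given the past it is governed by a rule. So $\mathbb E\sum_i(L_i-\lambda^*\tau_i)\ge0$. The same holds with $\lambda_0$ for a policy that sees the profiles. This proves both lower bounds.

For a repeated rule of average cost $x$, complete every cycle that starts within $t$ slots. Wald's identity gives $\mathbb E\sum_iL_i=x\,\mathbb E\sum_i\tau_i\le x(t+K)$. Taking the infimum over rules bounds $OPT(T)$ from above. ∎

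### B. Proof of Lemma 4

Fix the profile and put $M_a=\sum_{b\le a}(Y_b-z)$, so that $W_a=\max_{0\le b\le a}(M_a-M_b)$. We have $W_\tau\le W_{\tau-1}+1\le2/\varepsilon+\varepsilon\tau$. Therefore

$$M_\tau-\varepsilon\tau\le M_b+2/\varepsilon\qquad\text{for all }0\le b\le\tau. \tag{3}$$

Taking $b=0$ gives the pathwise bound.

Let $d_a=z-G(a)$, and let $a_0$ be the number of ages with $d_a>\varepsilon$. By monotonicity these are the ages $1,\dots,a_0$. We have

$$\mathbb EM_{\tau\wedge a_0}=-\sum_{a\le a_0}d_a\Pr(\tau\ge a).$$

By (3) with $b=\tau\wedge a_0$, inequality (1) follows once we show that $\Pr(\tau<a)\le\varepsilon/d_a$ for every $a\le a_0$.

Fix such an $a$, and put $d=d_a$ and $u=d/\varepsilon>1$. For $b\le a$, let

$$X_b=Y_b-G(b)-d,\qquad V_0=0,\qquad V_b=(V_{b-1}+X_b)_+.$$

Monotonicity gives $X_b\ge Y_b-z$, so $V_b\ge W_b$. Hoeffding's lemma gives $\mathbb Ee^{8dX_b}\le1$.

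The function $\varphi(v)=e^{8dv}-8dv-1$ is nonnegative and vanishes at zero, so $\varphi(v_+)\le\varphi(v)$. Consequently,

$$\mathbb E[\varphi(V_b)\mid Y_1,\dots,Y_{b-1}]\le\varphi(V_{b-1})+8d^2.$$

By optional stopping, for $s,v>0$, the probability that $V_b\ge v$ for some $b\le\min\{s,a\}$ is at most $8d^2s/\varphi(v)$.

Stopping at an age $b<a$ with $(j-1)/\varepsilon^2<b\le j/\varepsilon^2$ requires $V_b\ge j/\varepsilon$. Using $e^w-w-1\ge w^4/24$ for $w\ge0$, we obtain

$$\Pr(\tau<a)\le\sum_{j\ge1}\frac{8u^2j}{(8uj)^4/24}=\frac{3}{64u^2}\sum_{j\ge1}j^{-3}\le\frac1u.\qquad∎$$

### C. Proof of Theorem 5

If $C<4$, the cost is at most $2T\le4T/\sqrt C$. Assume $C\ge4$. We define all random variables on an unending run of the algorithm and count costs only up to slot $T$.

**Concentration.** Let $(A_i,A'_i)$ be i.i.d. pairs in $[0,4K]^2$ with $\mathbb EA\le(1-\Delta/4)\mathbb EA'$, where $0<\Delta\le2$. Put $\theta=\Delta/(32K)$. Since $e^w\le1+w+w^2$ for $|w|\le1$, and $(A-A')^2\le4K(A+A')$,

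$$\mathbb Ee^{\theta(A-A')}\le1-\theta\Delta\,\mathbb EA'/4+8K\theta^2\,\mathbb EA'=1.$$

The maximal inequality for nonnegative supermartingales gives

$$\Pr\Big(\exists j:\sum_{i\le j}(A_i-A_i')\ge32Kr/\Delta\Big)\le e^{-r}. \tag{4}$$

**Two kinds of error.** Every trial has $\Delta\le z$. If $x\ge4$, then $z\ge3/2$, so every cycle has $\tau=K$ and $L\le2\tau$. Such a trial cannot fail. If $x<4$, then $\Delta<2$.

The first kind of error is that a trial with $z\ge z^\circ$ fails. By (2) and (4), with $A=L$ and $A'=x\tau$, its conditional probability is at most $e^{-r}$.

The second kind is that a trial in Step 2 passes although $z+3\Delta<\lambda_0-\varepsilon$. Passing implies $U<xt+h\le(x+\Delta)t-h$. Here $x+2\Delta<\lambda_0\le2$, and $\mathbb EL\ge\lambda_0\mathbb E\tau$. Applying (4) with $A=(x+\Delta)\tau$ and $A'=L$ again gives the bound $e^{-r}$.

For a given trial, at most one kind of error is possible.

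**The search.** Let $\ell_j$ be the value of $\ell$ after $j$ stages. Since $5\Delta_{j+1}=4\Delta_j$, the intervals $\mathcal I_j=[\ell_j,\ell_j+5\Delta_j]$ are nested, and $\mathcal I_0=[0,2]$. A failure moves only the left endpoint, to $z$. A pass moves only the right endpoint, to $z+3\Delta_j$.

So if no error occurs before stage $j$, then $\ell_j\le\lambda_0+2\varepsilon$ and $\ell_j+5\Delta_j\ge\lambda_0-\varepsilon$.

Let $j^*$ be the first stage with an error, or $J$ if there is none. Put $\bar\Delta=\Delta_{j^*}$. Then

$$\mathbb E\bar\Delta\le\Delta_J\sum_{r\ge0}\Big(\frac5{4e}\Big)^r\le2\Delta_J,$$

and every point of $\mathcal I_j$ is within $2\varepsilon+5\max\{\Delta_j,\bar\Delta\}$ of $\lambda_0$.

**Cost of Step 2.** A trial occupying $t$ slots costs at most $xt+h+2K$, because its last cycle costs at most $2K$. At stage $j$, write $h_j$ for $h$. We have $x-\varepsilon\in\mathcal I_j$, so

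$$x-\lambda_0\le3\varepsilon+5\bar\Delta+5\Delta_j.$$

Also $t\le2h_j/\Delta_j+K$ and $h_j\ge80K$. The stage therefore costs at most $(\lambda_0+3\varepsilon+5\bar\Delta)t+12h_j$. Moreover,

$$\sum_jh_j\le\frac{32K}{\Delta_J}\sum_{r\ge1}r(4/5)^r=O(K/\Delta_J).$$

**Cost of Step 3.** Let $i_0$ be the least $i$ with $\ell_J+2^i\Delta_J\ge z^\circ$. Then

$$2^{i_0}\Delta_J\le\Delta_J+2(z^\circ-\ell_J)_+\le\Delta_J+8\varepsilon+10\bar\Delta.$$

Each trial with $i\ge i_0$ fails with conditional probability at most $1/e$. So the last index $i_1$ satisfies

$$\mathbb E[2^{i_1}\mid\text{Step 2}]\le2^{i_0}\sum_{r\ge0}(2/e)^r\le4\cdot2^{i_0}.$$

Every trial of Step 3 has $x-\lambda_0\le3\varepsilon+5\bar\Delta+2^{i_1+1}\Delta_J$. The expectation of the right side is $O(\varepsilon+\Delta_J)$.

The values of $h$ in this step sum to at most $64K/\Delta_J$. A trial with $2^i\Delta_J\ge2$ has $x\ge4$ and cannot fail, so there are $O(1/\Delta_J)$ trials.

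Altogether, the expected cost is at most $\lambda_0T+O((\varepsilon+\Delta_J)T+K/\Delta_J)$. Since $\frac25\sqrt{K/T}\le\Delta_J\le\sqrt{K/T}$, the theorem follows. ∎

### D. Proof of Lemma 6

Write $s(y)=\sup_{G\in\mathcal G}p_G(y)$.

**(i)** For a binary string $y$ of length $j$ and mean $p$, let $\mathrm{ml}(y)=p^{jp}(1-p)^{j(1-p)}$. Lemma 1 of [19] states that the Krichevsky–Trofimov distribution gives every such string probability at least $\mathrm{ml}(y)/(2\sqrt j)$. Thus

$$\kappa_j:=\sum_{y\in\{0,1\}^j}\mathrm{ml}(y)\le2\sqrt j.$$

Call a sequence *front-loaded* if every prefix has average at least that of the whole sequence. A front-loaded binary string $y$ has likelihood at most $\mathrm{ml}(y)$ under every non-decreasing curve. This is trivial if $p\in\{0,1\}$. Otherwise, by continuity, assume the curve has finite logits $\theta_1\le\theta_2\le\cdots$. The log-likelihood is concave in the logits, so it exceeds $\log\mathrm{ml}(y)$ by at most $\sum_a(y_a-p)\theta_a$. The partial sums of $y_a-p$ are nonnegative and their total is zero. Summation by parts shows that this excess is nonpositive.

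Fix $y\in\{0,1\}^k$. Perturb it to a real vector $w$ for which distinct nonempty index sets have distinct averages. Make the perturbation small enough to preserve all strict inequalities between such averages of $y$.

For a permutation $\sigma$, consider the walk with steps $w_{\sigma(1)},\dots,w_{\sigma(k)}$. The faces of its greatest convex minorant partition the indices into blocks. Each block is front-loaded for $w$, hence also for $y$. Therefore

$$s(y\circ\sigma)\le\prod_{\text{blocks }A}\mathrm{ml}(y_A).$$

The blocks appear in increasing order of their $w$-averages. Of the cyclic shifts of an ordering of $A$, exactly one is front-loaded for $w$: the one that starts after the unique minimum of the centered partial sums. So a given set partition arises from at most $\prod_A(|A|-1)!$ permutations. Summing over $\sigma$ and then over $y$ gives

$$k!\,S\le\sum_{\text{partitions of }\{1,\dots,k\}}\ \prod_A(|A|-1)!\,\kappa_{|A|}.$$

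By the exponential formula, the right side is $k!$ times the coefficient of $\xi^k$ in $\exp(\sum_j\kappa_j\xi^j/j)$. All coefficients are nonnegative. Evaluating at $\xi=e^{-t}$ gives

$$\log S\le tk+2\sum_{j\ge1}\frac{e^{-tj}}{\sqrt j}\le tk+2\sqrt{\pi/t}.$$

With $t=(\pi/k^2)^{1/3}$, the last expression is $3(\pi k)^{1/3}\le5k^{1/3}$.

**(ii)** Let $p=\mathbb Ep_G$. Let $\hat p$ be the average of $p_G$ over $r=\lceil4S/\eta^2\rceil$ independent curves from the mixing law. Then $\operatorname{Var}\hat p(y)\le s(y)p(y)/r$. By Cauchy–Schwarz,

$$\mathbb E\|\hat p-p\|_1\le\sum_y\sqrt{s(y)p(y)/r}\le\sqrt{S/r}\le\eta/2.$$

Fix a sample attaining this bound. Round the first $k$ values of each curve down to multiples of $\eta/(4k)$. This changes each product distribution by at most $\eta/2$ in $\ell_1$. There are at most $(1+4k/\eta)^{kr}$ averages of $r$ rounded product distributions. Let $\mathcal N$ be the set of these averages. ∎

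### E. Proof of Theorem 7

Every level has $x\le3$. By Lemma 4 and $C+k+2/\varepsilon\le3H$,

$$-3K\le Z_\pi\le3H,\qquad|f_\pi|\le3H. \tag{5}$$

**Step 1: if $z\ge\lambda^*+\varepsilon$, some head has $\mathbb EZ_\pi\le-\varepsilon$.**

For binary costs there are finitely many deterministic rules, and randomized rules are mixtures of them. So some deterministic $\tau^*$ attains $\lambda^*$. Let $\pi$ follow $\tau^*$ through age $k$ and continue when $\tau^*>k$.

Since $x\ge\lambda^*+3\varepsilon$, the update cost and the first $\tau^*\wedge k$ ages contribute at most

$$C+\mathbb E\sum_{a\le\tau^*\wedge k}(Y_a-\lambda^*)-3\varepsilon\,\mathbb E(\tau^*\wedge k).$$

Apply (1) to the remaining ages, conditionally on the curve and the first $k$ costs. They contribute at most

$$\mathbb E\Big[\mathbf 1\{\tau^*>k\}\Big(\frac2\varepsilon-\sum_{a>k}(\lambda^*-G(a))_+\Big)\Big]\le\frac2\varepsilon\Pr(\tau^*>k)+\mathbb E\sum_{k<a\le\tau^*}(Y_a-\lambda^*).$$

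If $\Pr(\tau^*>k)>0$, then $k=H$ and $2/\varepsilon=2\varepsilon k$. Add the two bounds and use $C+\mathbb E\sum_{a\le\tau^*}(Y_a-\lambda^*)=0$. This gives $\mathbb EZ_\pi\le-\varepsilon\,\mathbb E(\tau^*\wedge k)\le-\varepsilon$.

**Step 2: at such a level, some $\pi\in\Pi_z$ has $\mathbb EZ_\pi\le-\varepsilon/2$.**

Let $v(G)\le2/\varepsilon$ be the conditional expectation, given $G$, of the sum of $Y_a-x$ over the ages used by the detector. Put

$$\mu=\mathbb E[2/\varepsilon-v(G)],\qquad p=\mathbb Ep_G,\qquad p'=\mu^{-1}\mathbb E[(2/\varepsilon-v(G))p_G],$$

with $p'=p$ if $\mu=0$. Both $p$ and $p'$ are mixtures of the $p_G$. Given $G$, the first $k$ costs are independent of the rest. Hence $\mathbb EZ_\pi=\Phi_\pi(p,p',\mu)$ for every head.

If $\mu>4H$, the head that always continues has $\mathbb EZ_\pi\le3H-\mu<-\varepsilon/2$. Otherwise, replace $p,p',\mu$ by approximations within $\eta$ from the sets that define $\Pi_z$. By (5), every $\Phi_\pi$ changes by at most

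$$3H\eta+4H\eta+\eta\le\varepsilon/4.$$

The minimizer for the approximate triple thus has $\mathbb EZ_\pi\le-\varepsilon+\varepsilon/2$.

**Step 3: the tests.** By (5), $3H-Z_\pi$ lies in $[0,6HK]$. We apply the multiplicative Chernoff bounds to its average over $I$ probes.

- If $\mathbb EZ_\pi\ge0$, its mean is at most $3H$. The head is accepted with probability at most $\exp\big(-I(\varepsilon/4)^2/(3\cdot3H\cdot6HK)\big)$.
- If $\mathbb EZ_\pi\le-\varepsilon/2$, its mean is at least $3H+\varepsilon/2$, a number below $4H$. The head misses the acceptance threshold with probability at most $\exp\big(-I(\varepsilon/4)^2/(2\cdot4H\cdot6HK)\big)$.

Both bounds are at most $1/(H^3Q)$. There are at most $\frac52\sqrt H\le H$ levels. So, on an unending run, no such error occurs except with probability $H^{-2}$. The exceptional event contributes at most $(C+1)T/H^2\le2T/H$ to the expected cost.

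Suppose no error occurs. The first level with $z\ge\lambda^*+\varepsilon$ satisfies $z\le\lambda^*+2\varepsilon\le5/2$, and a head is accepted at that level or earlier. All levels visited have $x\le\lambda^*+4\varepsilon$. The accepted rule has $\mathbb EZ_\pi<0$, so its average cost is at most $\lambda^*+4\varepsilon$.

By (5), each probe costs at most $(\lambda^*+4\varepsilon)\tau+3H$. Lemma 6(ii) gives $\log Q=O(SH^4\log H)$. The terms $3H$ from all probes therefore total

$$O(\sqrt H\cdot I\cdot H)=O(KSH^{17/2}\log H)=O(KSH^9).$$

Lemma 1 now bounds the expected cost by $(\lambda^*+4\varepsilon)(T+K)+2T/H+O(KSH^9)$. It also gives $OPT(T)\ge\lambda^*T-C$, which completes the proof. ∎

### F. Proof of Theorem 8

**A common decomposition.** Assign each model a *type* determined by its profile. For a number $\lambda$, let $\zeta(\vartheta)$ be the minimum over rules of $\mathbb E[L-\lambda\tau\mid\text{type }\vartheta]$. Suppose $\mathbb E\zeta=0$.

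For cycle $i$ of a policy, with the last cycle cut at $T$, define the *excess*

$$e_i=\mathbb E[L_i-\lambda\tau_i\mid\text{past, type}]-\zeta(\text{type})\ge0,\qquad\mathcal E=\mathbb E\sum_ie_i.$$

As in Appendix A, $ALG(T)=\lambda T-C+\mathcal E$. If $\lambda^*\le\lambda+\kappa$, Lemma 1 gives

$$R(T)\ge\mathcal E-\kappa T-3K. \tag{6}$$

We may assume that the policy has $R(T)\le T$ in every environment considered, since otherwise there is nothing to prove. As $OPT(T)\le2T$, the expected number $\nu$ of cycles then satisfies

$$\nu\le1+3T/C\le4T/C. \tag{7}$$

A *dud* is a model whose cost is always $1$.

#### Proof of (i)

Assume $K\ge15C$. Put $q=(2C+1)/(K+3)$ and $\gamma=\frac1{50}\sqrt{K/T}$. Then $q\le3C/K\le1/5$ and $q(K-1)\ge1$. The binary environments $P_\pm$ have three types:

- *fair*, with probability $q$: $G(1)=0$ and $G(a)=1/2$ for $a\ge2$;
- *perfect*, with probability $q(1\pm\gamma)$: $G\equiv0$;
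- dud, with the remaining probability, which is at least $1/2$.

For $0<\lambda<1$, the corresponding values of $\zeta$ are

$$C-\lambda-(K-1)(\lambda-\tfrac12)_+,\qquad C-K\lambda,\qquad C+1-\lambda.$$

At $\lambda=1/2$, their mean is $\mp q\gamma(K+1)/2$. Its slope in $\lambda$ is

$$-\big[1+q(K-1)\big(1\pm\gamma+\mathbf 1\{\lambda>\tfrac12\}\big)\big].$$

Hence the roots $\lambda_\pm$ of $\mathbb E\zeta=0$ satisfy $\lambda_+<\frac12<\lambda_-$ and $\gamma/6\le|\lambda_\pm-\frac12|\le\gamma$.

Under $P_-$, the rule that discards duds after one slot and keeps all other models until age $K$ has zero excess. Under $P_+$, consider updating at the first cost equal to $1$. This rule has excess only on fair models, which it keeps for at most two extra slots in expectation. Its expected excess is at most $2q\gamma$, and its expected length is at least $qK$. So (6) holds in both environments with $\kappa=2\gamma/K$.

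Let $F\le T$ count the slots served by fair models at ages at least two. Under $P_+$,

$$\mathcal E_+\ge(\gamma/6)\,\mathbb E_+F.$$

Under $P_-$, let $b$ be the expected number of slots served by duds at ages at least two. Each such slot, and each unused age of a fair model, contributes at least $\gamma/6$ to the excess. Wald's identity gives

$$\mathcal E_-\ge\frac\gamma6\big(b+q(K-1)\nu-\mathbb E_-F\big).$$

Counting all slots gives

$$T\le\nu+b+q(K-1)\nu+\mathbb E_-F\le2\big(b+q(K-1)\nu\big)+\mathbb E_-F.$$

Therefore $\mathcal E_-\ge(\gamma/12)(T-3\mathbb E_-F)$.

The Kullback–Leibler divergence of the type law under $P_-$ from that under $P_+$ is at most their $\chi^2$-divergence, which is at most $8q\gamma^2$. By the chain rule and (7), the divergence between the complete histories, including types, is at most $96\gamma^2T/K$. Pinsker's inequality bounds their total variation distance by $1/6$. Hence $\mathbb E_-F\le\mathbb E_+F+T/6$, and

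$$\mathcal E_-+\tfrac32\mathcal E_+\ge\gamma T/24.$$

By (6), one of the two environments has regret at least $\gamma T/60-2\gamma T/K-3K$. This is $\Omega(\sqrt{KT})$ when $K$ and $n$ are large enough.

#### Proof of (ii) and (iii)

**Signatures.** We need $2N$ profiles for ages $1,\dots,m$, called *signatures*, with three properties. All means are at most $1/4$. The first cost is never $1$. The signature can be decoded from its $m$ costs with error probability at most $\beta=10^{-7}$.

For (ii), let signature $j$ have the deterministic constant cost $j/(8N)$.

For (iii), a Hamming ball of radius $B/4$ contains at most an $e^{-B/8}$ fraction of $\{0,1\}^B$, by Hoeffding's inequality. Greedy selection therefore gives $2N\le e^{B/8}$ words at pairwise distance at least $B/4$.

The signature of a word $u$ begins with $\lceil16C\rceil$ zeros. It continues with $B$ blocks of $128B^2$ Bernoulli costs, where block $j$ has mean $(j-1+u_j)/(4B)$. These means are non-decreasing.

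Any two signatures differ by $1/(4B)$ at $32B^3$ or more ages. Each such age has Bhattacharyya coefficient at most $\exp(-1/(32B^2))$. Maximum likelihood decoding thus errs with probability at most $2Ne^{-B}\le(2N)^{-7}\le\beta$.

**Environments.** Put

$$\delta=m^{-1/2}\le\tfrac14,\qquad K'=K-m,\qquad\rho=4m/K'\le\tfrac12.$$

Group the signatures into $N$ pairs. A vector $s\in\{0,1\}^N$ declares one member of each pair *promising* and the other *barren*.

Under $P_s$, a model is a dud with probability $1-q$, where $q$ is chosen below. Otherwise it has a uniformly random signature, followed by a Bernoulli *tail* of length $K'$ with constant mean:

- after a barren signature, the mean is $\frac12+\delta$;
- after a promising signature, the mean is $\frac12-\delta$ with probability $\rho$, and $\frac12+\delta$ otherwise.

A model with tail mean $\frac12-\delta$ is *durable*. All curves are non-decreasing. The type of a model is "dud" or its signature, and we take $\lambda=1/2$.

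**The tail problem.** Consider a randomized stopping time $\sigma\in\{0,\dots,K'\}$ of the tail. Let $w_\pm=\delta\,\mathbb E_\pm\sigma$, where the subscript indicates tail mean $\frac12\pm\delta$. Its expected sum of $Y_a-\frac12$ is $w_+$ after a barren signature. After a promising one it is

$$v=(1-\rho)w_+-\rho w_-.$$

Let $V$ be the minimum of $v$. We claim that

$$-4/\delta\le V\le-1/\delta,\qquad w_++v-V\ge\frac1{512\delta}\ \text{ for every }\sigma. \tag{8}$$

The lower bound on $V$ follows from $\rho w_-\le\rho\delta K'=4/\delta$.

For the upper bound, stop when the sum of $Y_a-\frac12$ reaches $1/\delta$. Wald's identity gives $w_+\le2/\delta$. Under mean $\frac12-\delta$, the exponential of $8\delta$ times this sum is a supermartingale. So the threshold is reached with probability at most $e^{-8}$. Thus $\rho w_-\ge3/\delta$ and $V\le-1/\delta$.

For the last inequality, suppose $w_+\le1/(512\delta)$, since otherwise it is immediate. The divergence per observation is at most $16\delta^2$. The stopped histories under the two means therefore have divergence at most $16\delta^2\,\mathbb E_+\sigma\le1/32$, and total variation distance at most $1/8$. Hence $w_-\le w_++\delta K'/8$, and

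$$v\ge(1-2\rho)w_+-\frac1{2\delta}\ge-\frac1{2\delta}.$$

So $v-V\ge1/(2\delta)$, proving (8).

**Choice of $q$.** For signature $j$, let $d_j=\sum_{a\le m}(\frac12-G(a))\in[m/4,m/2]$, and let $\bar d$ be the average of the $d_j$. Given the type, the first $m$ costs are independent of the tail. So any rule induces a randomized tail stopping time, with $\sigma=0$ if it stops earlier.

It follows that $\zeta$ equals $C+\frac12$ for a dud, $C-d_j$ for a barren signature, and $C-d_j+V$ for a promising one. The excess is at least $w_+$ in the barren case and at least $v-V$ in the promising case.

Exactly half the signatures are promising. Thus $\mathbb E\zeta=0$ for every $s$ if we set

$$q=\frac{C+1/2}{\bar d-V/2+1/2}.$$

By (8) and $m\ge16C$, we have $1/m\le q\le6C/m<1$.

**The informed rule.** A rule that knows $s$ discards a dud after one slot. Otherwise it decodes the signature at age $m$. It stops if the result is barren, and uses a minimizer of $v$ if the result is promising.

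That minimizer has $w_+\le(V+4/\delta)/(1-\rho)\le8/\delta$, and $-V\le4/\delta$. So a decoding error creates excess at most $8/\delta$. The rule has expected excess at most $8q\beta/\delta$ and expected length at least $qm$. Hence (6) holds with $\kappa=8\beta\delta$.

**The learner.** Draw $s$ uniformly. Let $\mathcal F_i$ contain the costs, decisions and profiles of the cycles before cycle $i$, but not $s$. For a cycle that starts, write $\bar e_i=\mathbb E[e_i\mid\mathcal F_i]$.

We first bound the length of a cycle by its excess. Given the past, $s$ and the type, the expected length is

- $1+2e_i\le1+e_i/\delta$ for a dud;
- at most $m+w_+/\delta\le m+e_i/\delta$ for a barren signature;
- at most $m+(v+2\rho w_-)/\delta\le9m+e_i/\delta$ for a promising signature.

Since $qm\ge1$, averaging gives

$$\mathbb E[\tau_i\mid\mathcal F_i]\le10qm+\bar e_i/\delta. \tag{9}$$

Call a pair *open* if it has produced no durable model and at most $1/(2\rho)$ models in total. A pair that is no longer open never reopens.

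The posterior of $s$ is a product over pairs. If the members of an open pair have appeared $r_1$ and $r_2$ times, the posterior odds are $(1-\rho)^{r_1-r_2}\in[\frac12,2]$. So each member is promising with posterior probability between $1/3$ and $2/3$.

Given $\mathcal F_i$ and the signature, the learner's tail stopping rule does not depend on $s$. By (8), a signature from an open pair has conditional expected excess at least $1/(1536\delta)$.

Let $A_i$ be the event that at least $N/2$ pairs are open when cycle $i$ starts. On $A_i$, we have $\bar e_i\ge q/(3072\delta)$. Since $m=\delta^{-2}$, inequality (9) gives

$$\bar e_i\ge\frac{\delta}{31000}\,\mathbb E[\tau_i\mid\mathcal F_i]\qquad\text{on }A_i. \tag{10}$$

The number of pairs that ever close is at most the number of durable models plus $2\rho$ times the number of non-duds. By Wald's identity, (7), and $\rho\le9m/(2K)$, its expectation is at most

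$$\tfrac52\rho q\nu\le\frac52\cdot\frac{9m}{2K}\cdot\frac{6C}m\cdot\frac{4T}C=270n\le N/4.$$

By Markov's inequality, all the events $A_i$ hold with probability at least $1/2$. Summing (10) and using $\sum_i\tau_i=T$, the average of $\mathcal E$ over $s$ is at least $\delta T/62000$. By (6), some $s$ has

$$R(T)\ge\delta T\Big(\frac1{62000}-8\beta\Big)-3K\ge10^{-5}\frac T{\sqrt m}-3K.\qquad∎$$

### G. Proof of Theorem 2 and Corollary 3

Theorem 5 and Lemma 1 give the upper bound in (i).

For the upper bound in (ii), let $H=\lfloor(\log n/10)^3\rfloor$. If $H<\max\{C,16\}$, then $C+\log^3n=O(C)$, and Algorithm 1 suffices. Otherwise $C+\log^3n=O(H)$, and Lemma 6(i) gives $S\le\sqrt n$. Theorem 7 then bounds the regret by

$$O\big(T/\sqrt H+Tn^{-1/2}H^9\big)=O(T/\sqrt H).$$

For the lower bounds, the value of $m$ in Theorem 8 is $O(C)$ in part (ii) and $O(C+\log^3n)$ in part (iii). A large enough $c_0$ therefore ensures $K\ge9m$ and the conditions of part (i). Since $K\le\sqrt{KT}$, part (i) absorbs the term $3K$. This proves Theorem 2.

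For the first claim of Corollary 3, the assumptions give $C+\log^3n\le(c_2^2+c_3^3)\alpha^{-2}$. Choose $c_2$ and $c_3$ small and $c_1$ large. Then Theorem 2(ii) applies and gives $R^*_{\rm bin}>\alpha T$.

For the second claim, the upper bound of Theorem 2(ii) is $O(T/\log^{3/2}n)$ for all $n>1$. This is at most $\alpha T$ when $c_4$ is large enough. ∎
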